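# Secure aggregation over acyclic networks with deterministic relays: exact capacity for one curious relay, undecidability under collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical secure aggregation has mostly been analyzed on three-layer networks. We study it on an arbitrary directed acyclic network. The users hold correlated keys, while the relays and the server hold no keys and use no randomness. The server must recover the sum of the inputs over a finite field, and any $T_h\ge1$ relays together with any $T_u$ users must learn nothing about the remaining inputs.

We prove a dichotomy covering all such pairs $(T_h,T_u)$. For one curious relay and no colluding user, the capacity of every network is the value of a linear program of polynomial size, and linear schemes are optimal. The same constraints give the whole region of link loads and source key rate, with or without security against the server. For every other pair, no algorithm can decide whether the capacity reaches a given integer, even on networks of bounded depth, and linear schemes can be suboptimal.

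Under collusion we still determine the capacity of all three-layer networks, and of three classes of deeper networks in which every relay adjacent to users keeps enough honest users.

**Index Terms.** Secure aggregation, network function computation, node security, relay-user collusion, undecidability

## I. Introduction

Secure aggregation lets a server learn the sum of the users' model updates without exposing any single update [1]. Its information-theoretic version asks how much communication and how much key are needed for perfect security [2]. In hierarchical secure aggregation (HSA), the users reach the server through relays, which must also learn nothing. Zhang *et al.* found the optimal rates for three-layer trees with colluding users [3] and for cyclic user-relay association without collusion [4]. Later work added dropouts [6] and groupwise keys [7], again with one layer of relays.

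Xu, Han, Wan and Ge [5] allowed $T_h$ relays and $T_u$ users to collude. They determined when a homogeneous three-layer network tolerates such a coalition at no cost in communication. They also observed that HSA is a network function computation (NFC) problem [8] with a new requirement, which they called *node security*. They left general topologies open. The theory of secure NFC on general networks concerns wiretapped links [10]–[12], and it does not answer their question.

Node security is already nontrivial with one user, where it becomes secure network coding [13] against an eavesdropping node. Che *et al.* [14] found the best routing scheme for that problem. Cui, Ho and Kliewer [15] showed that the cut-set bound can fail for nonuniform wiretap sets. They also gave a linear program for a rate that is achievable by cancelling keys inside the network. We know of no matching converse on general networks, even for one eavesdropping node. If intermediate nodes may generate randomness, a single wiretapped link already makes the problem as hard as multiple unicast [16].

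We keep the assumptions of [3]–[5], under which only the users have keys or randomness, and allow any acyclic topology. Our contributions are the following.

1. For $(T_h,T_u)=(1,0)$, we determine the capacity of every network, and the full region of link loads and source key rate. Server security can be included. The converse holds for nonlinear schemes. With one user, it shows that the key cancellation strategy of [15] is optimal against one eavesdropping node when only the source is randomized.
2. For every other fixed pair with $T_h\ge1$, we prove that it is undecidable whether the capacity is at least a given integer. Two colluding relays suffice, and so do one relay and one user.
3. We give a scheme for all networks and all coalitions. It is optimal on every three-layer network. If each relay adjacent to users keeps enough honest users, it is also optimal for $T_h=1$ on any topology, for two relay layers, and for homogeneous hierarchies of any depth that narrow toward the server.

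Section II gives the model and the earlier results that we use. Section III states the theorems. Converse bounds are proved in Section IV, schemes are constructed in Section V, and undecidability is proved in Section VI. Section VII concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $X_{\mathcal F}=(X_e)_{e\in\mathcal F}$. For a real vector $h$, we put $h(\mathcal F)=\sum_{e\in\mathcal F}h_e$. Matrices are bold uppercase letters. Entropy is measured in $q$-ary units.

## II. System model and related results

### A. System model

A network is a directed acyclic graph $G=(\mathcal V,\mathcal E)$ with link capacities $c_e\ge0$. Its nodes are the users $[N]$, a nonempty set $\mathcal K$ of relays, and the server $\gamma$. Users have no incoming links, and the server has no outgoing links. For a node set $\mathcal U$, let $\mathrm{In}(\mathcal U)$ be the set of links with head in $\mathcal U$. Let $\partial\mathcal U\subseteq\mathrm{In}(\mathcal U)$ consist of those with tail outside $\mathcal U$.

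The inputs $W_1,\dots,W_N$ are independent and uniform on $\mathbb F_q^L$, and $W_\Sigma$ is their sum. The keys $Z_1,\dots,Z_N$ are finitely valued, arbitrarily correlated, and independent of the inputs. User $i$ holds $A_i=(W_i,Z_i)$.

In an $(L,\ell)$ *scheme*, link $e$ carries a message $X_e$ with at most $q^{c_e\ell}$ possible values. This message is a function of $A_i$ if $e$ leaves user $i$, and a function of $X_{\mathrm{In}(v)}$ if $e$ leaves relay $v$. A scheme is *linear* if all messages and keys are produced by $\mathbb F_q$-linear maps, the keys from a uniform seed.

Let $T_h\ge1$ and $0\le T_u<N$. A *coalition* consists of a set $\mathcal T_h$ of at most $T_h$ relays and a set $\mathcal T_u$ of at most $T_u$ users. Its set of honest users is $\mathcal S=[N]\setminus\mathcal T_u$. As in [5], a scheme is $(0,T_h,T_u)$-*secure* if it satisfies two conditions.

- *Decodability:*
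$$H(W_\Sigma\mid X_{\mathrm{In}(\gamma)})=0.\tag{1}$$
- *Security:* for every coalition,
$$I(W_{[N]};X_{\mathrm{In}(\mathcal T_h)}\mid A_{\mathcal T_u})=0.\tag{2}$$

The *capacity* $C(T_h,T_u)$ is the supremum of $L/\ell$ over these schemes.

The *rate region* $\mathcal R^*$ of the graph $G$ is the closure of the set of tuples $((R_e)_{e\in\mathcal E},R_{Z_\Sigma})$ for which some secure scheme has $H(X_e)\le R_eL$ for all $e$ and $H(Z_{[N]})\le R_{Z_\Sigma}L$. The loads $R_X$ and $R_Y$ of [5] are the largest $R_e$ on the first and the second hop. One may additionally require *server security* [3], [4]:
$$I(W_{[N]};X_{\mathrm{In}(\gamma)}\mid W_\Sigma)=0.\tag{3}$$

**Remark 1.** Condition (3) does not change the capacity. Add uniformly random masks with zero sum to the inputs, and run a secure scheme on the masked inputs. Conditions (1) and (2) are preserved, and the messages then reveal nothing about $W_{[N]}$ beyond $W_\Sigma$. The condition can change the source key rate.

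### B. Related results

For link weights $h\ge0$, a user set $\mathcal S$ and a set $\mathcal A$ of non-user nodes, define
$$\mu_h(\mathcal S,\mathcal A)=\min\{h(\partial\mathcal U):\ \mathcal A\subseteq\mathcal U\subseteq\mathcal V\setminus\mathcal S\}.$$
This is the maximum flow from $\mathcal S$ into $\mathcal A$. Without security, the capacity for computing the sum is $C_{\min}=\min_i\mu_c(\{i\},\{\gamma\})$ [8], [9]. The following is known under collusion.

**Theorem 1** ([5, Theorems 4–6]). *Consider a homogeneous three-layer network with $K$ relays, in which each user is linked to $n<K$ of them. Then $R_X,R_Y\ge1/n$. A $(0,T_h,T_u)$-secure scheme attains both bounds if and only if $T_h\le K-n$ and every $K-T_h-n+1$ relays together serve more than $T_u$ users.*

A set function is *almost entropic* if it is a limit of joint entropy functions of finitely valued random variables. These functions form a closed convex cone [17]. A matroid is almost entropic if its rank function is. Following undecidability results of Li [18] and of Kühne and Yashfe [19], Yashfe proved the next theorem.

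**Theorem 2** ([20, Theorem 1, in its equivalent matroid form]). *No algorithm decides whether a given finite matroid is almost entropic.*

## III. Main results

For $R\ge0$, call a vector $h\ge0$ of link weights *$R$-feasible* if
$$\mu_h(\{i\},\{\gamma\})\ge R\qquad\text{for every user } i,\tag{4}$$
$$\mu_h([N],\{v,\gamma\})\ge R+h(\mathrm{In}(v))\qquad\text{for every relay } v.\tag{5}$$
Condition (5) says that the users can fill every link entering $v$ and, at the same time, send $R$ further units to the server.

**Theorem 3.** *Let $(T_h,T_u)=(1,0)$. The following hold for every network and every $q$.*

1. *The capacity is*
$$C(1,0)=\max\{R:\ \text{some } h\le c\text{ is $R$-feasible}\}.\tag{6}$$
2. *A tuple belongs to $\mathcal R^*$ if and only if some $1$-feasible $h$ satisfies*
$$R_e\ge h_e\quad(e\in\mathcal E),\qquad R_{Z_\Sigma}\ge h(\mathrm{In}(v))\quad(v\in\mathcal K).\tag{7}$$
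3. *If (3) is also required, the region is obtained by adding the constraint*
$$R_{Z_\Sigma}\ge h(\mathrm{In}(\gamma))-1.\tag{8}$$

*In each case, linear schemes suffice.*

Writing each condition in (4) and (5) as the existence of a flow turns (6) into a linear program with $O(|\mathcal V||\mathcal E|)$ variables. The converse is proved in Section IV-A and achievability in Section V-B.

For larger coalitions, no characterization of this kind exists. To state this in a strong form, call a relay an *access relay* if it has a link from a user. Call the network *$T_u$-supplied* if no user is linked directly to the server, and each access relay receives, from every set of $N-T_u$ users, a total capacity at least as large as its own outgoing capacity. A homogeneous three-layer network with unit capacities and $m$ users per relay has this property whenever $T_u<m$.

**Theorem 4.** *Fix $q$ and a pair $(T_h,T_u)\ne(1,0)$ with $T_h\ge1$. No algorithm decides, given a network with integer capacities and an integer $R$, whether $C(T_h,T_u)\ge R$. This remains true for networks with $T_u+1$ users in which every path has at most 13 links. If $T_h\ge2$, it also remains true for $T_u$-supplied networks with any fixed number $N>T_u$ of users.*

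**Corollary 1.** *Fix $q$ and $(T_h,T_u)$ with $T_h\ge1$. Linear schemes approach $C(T_h,T_u)$ on every network if and only if $(T_h,T_u)=(1,0)$.*

Both statements are proved in Section VI. Exact results under collusion therefore need assumptions on the network. Define the cut-set bound
$$\overline C(T_h,T_u)=\min\Big\{C_{\min},\ \min_{\mathcal T_h,\mathcal T_u}\mu_c^{\,G-\mathcal T_h}(\mathcal S,\{\gamma\})\Big\},$$
where the superscript means that the colluding relays are deleted.

A *narrowing homogeneous hierarchy* has relay layers of sizes $K_1\ge\dots\ge K_d$, followed by the server as layer $d+1$, with $K_{d+1}=1$. Layer 1 is the set of access relays, and relays in layer $t$ have links only to layer $t+1$. These links have total capacity $f_t$, where $f_1\ge\dots\ge f_d>0$. Each node of layer $t$ has outgoing capacity $f_t/K_t$, and each node of layer $t+1$ has incoming capacity $f_t/K_{t+1}$.

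**Theorem 5.** *Every network satisfies $C(T_h,T_u)\le\overline C(T_h,T_u)$. Moreover:*

1. *Equality holds if no link joins two relays.*
2. *Equality holds if the network is $T_u$-supplied and every link between two relays leaves an access relay.*
3. *If the network is $T_u$-supplied, then $C(1,T_u)$ equals the value in (6).*
4. *For a $T_u$-supplied narrowing homogeneous hierarchy with $T_h<K_d$,*
$$C(T_h,T_u)=\min\{C_{\min},\,(1-T_h/K_d)f_d\}.$$

The proof is in Sections IV-B and V-C.

*Analysis of results.* For a tree with $U\ge2$ relays and $V$ users per relay, the weights $h\equiv1$ in Theorem 3 give the source key rate $\max\{V,U-1\}$ found in [3] for the case without collusion. For the cyclic network, $h\equiv1/n$ gives the rate $\max\{1,K/n-1\}$ of [4].

For the homogeneous network of Theorem 1, let $\mathcal N_j$ be the set of users of relay $j$. By part 1 of Theorem 5, the whole communication region is described by $\min\{R_X,R_Y\}\ge1/n$ and
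$$\sum_{j\notin\mathcal T_h}\min\{R_Y,\ |\mathcal N_j\setminus\mathcal T_u|\,R_X\}\ge1\quad\text{for every coalition}.$$
At the point $(1/n,1/n)$, this is the threshold in Theorem 1.

The cut-set bound can fail as soon as there are two relay layers.

**Example 1.** One user has unit links to relays $a_1,a_2,a_3$. Each of these has unit links to relays $b_1,b_2$, and each $b_j$ has a link of capacity 3 to the server. Here $\overline C(1,0)=2$.

Apply (5) with $v=b_1$ and $v=b_2$. The set $\mathcal U=\{b_1,b_2,\gamma\}$ gives $h(\mathrm{In}(b_j))\ge R$ for both $j$. The set of all non-user nodes gives $3\ge R+h(\mathrm{In}(b_j))$. Hence $R\le3/2$. Weights $1$, $1/2$ and $3/2$ on the three hops form a flow of value 3 and are $3/2$-feasible. Thus $C(1,0)=3/2$.

## IV. Converse proof

The *view* of a coalition is $\Omega=(X_{\mathrm{In}(\mathcal T_h)},A_{\mathcal T_u})$.

**Lemma 1.** *In a secure scheme, every coalition satisfies*
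$$L=H(W_\Sigma\mid\Omega)\le H(X_{\mathrm{In}(\gamma)}\mid\Omega).$$

*Proof:* Some user is honest, so $W_\Sigma$ is independent of $A_{\mathcal T_u}$. By (2), it is then independent of $\Omega$. The inequality follows from (1). ∎

We next assign to each link the information that it adds at its head. Fix an order on the incoming links of each node, and put
$$\eta_e=H\big(X_e\mid X_{e'}:\ e'\text{ has the same head as } e\text{ and precedes } e\big).$$
These weights measure the view of each single node exactly, and they still bound the information that crosses every cut.

**Lemma 2.** *For every scheme, every node $v$ and every node set $\mathcal U$,*
$$H(X_{\mathrm{In}(v)})=\eta(\mathrm{In}(v)),\tag{9}$$
$$H(X_{\mathrm{In}(\mathcal U)}\mid A_{\mathcal U\cap[N]})\le\eta(\partial\mathcal U).\tag{10}$$

*Proof:* Equation (9) is the chain rule. For (10), list $\mathrm{In}(\mathcal U)$ by a topological order of the heads, using the fixed order among links with the same head. Expand the left side by the chain rule.

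If the tail of a link lies in $\mathcal U$, that tail is either a user in the conditioning or a relay whose incoming links have all been listed. Such a link contributes zero. A link $e\in\partial\mathcal U$ contributes at most $\eta_e$, because all its predecessors at the same head have been listed. ∎

### A. Converse of Theorem 3

Take a $(0,1,0)$-secure scheme. If $\gamma\in\mathcal U$ and some user lies outside $\mathcal U$, then (1) and (10) give
$$L=H(W_\Sigma\mid A_{\mathcal U\cap[N]})\le\eta(\partial\mathcal U).\tag{11}$$
If $\mathcal U$ contains $\gamma$ and a relay $v$ but no user, then
$$\eta(\partial\mathcal U)\ge H(X_{\mathrm{In}(\mathcal U)})\ge H(X_{\mathrm{In}(v)},W_\Sigma)=\eta(\mathrm{In}(v))+L.$$
The first step is (10), the second uses (1), and the last uses (9) and Lemma 1. Thus $\eta$ is $L$-feasible. Since $\eta_e\le H(X_e)\le c_e\ell$, the choice $h=\eta/\ell$ proves the upper bound in (6).

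For the rate region, take $h=\eta/L$. All messages are functions of the inputs and the keys. Hence, by (2), every relay satisfies
$$H(Z_{[N]})\ge H(X_{\mathrm{In}(v)}\mid W_{[N]})=H(X_{\mathrm{In}(v)})=\eta(\mathrm{In}(v)).$$
This gives (7). Under (3), we also have
$$H(Z_{[N]})\ge H(X_{\mathrm{In}(\gamma)}\mid W_{[N]})=H(X_{\mathrm{In}(\gamma)}\mid W_\Sigma)=\eta(\mathrm{In}(\gamma))-L,$$
which gives (8). The regions in Theorem 3 are projections of polyhedra and hence closed, so they contain $\mathcal R^*$. ∎

### B. Converse of Theorem 5

Inequality (11) gives $L/\ell\le C_{\min}$. Now fix a coalition and a cut that separates $\mathcal S$ from $\gamma$ in $G-\mathcal T_h$. The messages on this cut, together with $\Omega$, determine $X_{\mathrm{In}(\gamma)}$. By Lemma 1, $L/\ell$ is at most the capacity of the cut. Hence $C\le\overline C$.

The upper bound in part 3 is $C(1,T_u)\le C(1,0)$. For part 4, take $\mathcal T_h$ in the last relay layer. ∎

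## V. Achievable schemes

### A. A scheme for all networks and coalitions

For link weights $h$ and a coalition, put
$$\Delta_h(\mathcal T_h,\mathcal S)=\mu_h(\mathcal S,\mathcal T_h\cup\{\gamma\})-\mu_h(\mathcal S,\mathcal T_h).$$

**Proposition 1.** *Let $0\le h\le c$ and $R>0$. Suppose that (4) holds and that $\Delta_h(\mathcal T_h,\mathcal S)\ge R$ for every coalition. Then there are linear $(0,T_h,T_u)$-secure schemes that satisfy (3) and have rates tending to $R$.*

The construction combines generic linear network coding [21], key cancellation as in [15], and keys drawn from the kernel of the decoding map as in [5].

*Proof:* Take a large integer $n$. Replace each link $e$ by $\lfloor nh_e\rfloor$ parallel unit links, and put $L_0=\lfloor nR\rfloor-|\mathcal E|$. Rounding lowers each cut by at most $|\mathcal E|$, so the hypotheses hold for the rounded weights with $L_0$ in place of $R$.

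Each unit link will carry one symbol of a sufficiently large field $\mathbb F=\mathbb F_{q^s}$, and the inputs will lie in $\mathbb F^{L_0}$. This gives an $(sL_0,sn)$ scheme, whose rate tends to $R$. In the rest of the proof, $\mu$ refers to the rounded weights.

**Step 1: the relays.** Let $\mathcal X$ be the space of vectors of symbols on the links leaving users. Let $\mathcal X_{\mathcal S}$ be the subspace in which the users outside $\mathcal S$ send zero. Each relay sends linear combinations of the symbols it receives. For a set $\mathcal A$ of non-user nodes, let $\mathbf G_{\mathcal A}$ be the resulting linear map from $\mathcal X$ to the symbols on $\mathrm{In}(\mathcal A)$. We can choose the coefficients so that
$$\dim\mathbf G_{\mathcal A}\mathcal X_{\mathcal S}=\mu(\mathcal S,\mathcal A)\quad\text{for all }\mathcal S,\mathcal A.\tag{12}$$
Indeed, every cut bounds the dimension from above. Routing along $\mu(\mathcal S,\mathcal A)$ link-disjoint paths shows that some minor of that size is a nonzero polynomial in the coefficients. Over a large field, these finitely many polynomials can be made nonzero simultaneously.

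**Step 2: the decoder.** By (12), each space $\mathbf G_\gamma\mathcal X_{\{i\}}$ has dimension at least $L_0$. For each coalition, (12) also gives
$$\dim\mathbf G_\gamma(\mathcal X_{\mathcal S}\cap\ker\mathbf G_{\mathcal T_h})=\mu(\mathcal S,\mathcal T_h\cup\{\gamma\})-\mu(\mathcal S,\mathcal T_h)\ge L_0.$$
A generic matrix $\mathbf D$ with $L_0$ rows maps each of these finitely many spaces onto $\mathbb F^{L_0}$. Put $\mathbf F=\mathbf D\mathbf G_\gamma$. Choose linear maps $\mathbf E_i:\mathbb F^{L_0}\to\mathcal X_{\{i\}}$ with $\mathbf F\mathbf E_i=\mathbf I$.

**Step 3: the keys.** Draw $Z$ uniformly from $\ker\mathbf F$, and give user $i$ its component $Z_i\in\mathcal X_{\{i\}}$. User $i$ sends $\mathbf E_iW_i+Z_i$.

*Decodability.* The server applies $\mathbf D$ and obtains $\mathbf F(\sum_i\mathbf E_iW_i+Z)=W_\Sigma$.

*Security.* Fix a coalition and two input tuples $w,w'$ that agree on $\mathcal T_u$. Put $x=\sum_i\mathbf E_i(w_i-w_i')\in\mathcal X_{\mathcal S}$. By Step 2, there is $y\in\mathcal X_{\mathcal S}$ with $\mathbf G_{\mathcal T_h}y=0$ and $\mathbf Fy=\mathbf Fx$.

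The map $z\mapsto z+x-y$ permutes $\ker\mathbf F$ and leaves the keys of $\mathcal T_u$ unchanged. The vectors sent under $(w,z)$ and under $(w',z+x-y)$ differ by $y$, so the colluding relays receive the same symbols. The view therefore has the same distribution under $w$ and $w'$, which proves (2).

Finally, given the inputs, the transmitted vector is uniform on $\mathbf F^{-1}(W_\Sigma)$. This proves (3). ∎

### B. Achievability of Theorem 3

Let $h$ be $R$-feasible. Since $\mu_h([N],\{v\})\le h(\mathrm{In}(v))$, condition (5) gives $\Delta_h(\{v\},[N])\ge R$. A coalition without relays is covered by (4). Proposition 1 now proves (6).

For parts 2 and 3, take $R=1$ and $c=h$, and shorten the key as follows. The view of a single node $v$ depends on $Z$ only through $\mathbf G_vZ$. Suppose that $\kappa\ge\dim\mathbf G_v(\ker\mathbf F)$ for every node $v$ against which security is required. The span $\mathcal Z$ of $\kappa$ generic vectors of $\ker\mathbf F$ then satisfies $\mathbf G_v\mathcal Z=\mathbf G_v(\ker\mathbf F)$ for all these nodes.

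Drawing $Z$ uniformly from $\mathcal Z$ preserves decodability. It also preserves the joint distribution of the inputs with each of these views, so it preserves security. The source key now has at most $\kappa$ symbols of $\mathbb F$.

For a relay $v$, we have $\dim\mathbf G_v(\ker\mathbf F)\le nh(\mathrm{In}(v))$. For the server, $\mathbf G_\gamma(\ker\mathbf F)\subseteq\ker\mathbf D$ has dimension at most $nh(\mathrm{In}(\gamma))-L_0$. Dividing by $L_0$ and letting $n\to\infty$ gives (7) and (8). ∎

### C. Achievability of Theorem 5

In each part we verify the hypotheses of Proposition 1. Write $c(\mathcal S\to\mathcal T_h)$ for the total capacity of the links from $\mathcal S$ to $\mathcal T_h$.

*Part 1.* Take $h=c$. No link joins two relays, so $\mu_c(\mathcal S,\mathcal T_h)=c(\mathcal S\to\mathcal T_h)$. Every cut between $\mathcal S$ and $\mathcal T_h\cup\{\gamma\}$ contains these links. It also contains, disjointly from them, a cut between $\mathcal S$ and $\gamma$ in $G-\mathcal T_h$. Hence $\Delta_c\ge\overline C$.

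For the other parts we need a lemma. Given $\mathcal T_h$, call a node set *admissible* if it contains no user and no access relay outside $\mathcal T_h$. Let $\partial'\mathcal U$ consist of the links of $\partial\mathcal U$ that leave relays. Let $\nu_h(\mathcal A)$ be the minimum of $h(\partial'\mathcal U)$ over admissible sets $\mathcal U\supseteq\mathcal A$.

**Lemma 3.** *Let the network be $T_u$-supplied. Let $h\le c$, with equality on all links leaving users. Then every coalition satisfies*
$$\Delta_h(\mathcal T_h,\mathcal S)=\nu_h(\mathcal T_h\cup\{\gamma\})-\nu_h(\mathcal T_h).$$

*Proof:* Let $\mathcal A$ be $\mathcal T_h$ or $\mathcal T_h\cup\{\gamma\}$, and let $\mathcal U$ attain $\mu_h(\mathcal S,\mathcal A)$. We may assume that $\mathcal T_u\subseteq\mathcal U$, since users have no incoming links.

Removing from $\mathcal U$ an access relay outside $\mathcal T_h$ saves its links from $\mathcal S$ and adds at most its outgoing links. By the supply condition, this does not increase the cut. Therefore $\mu_h(\mathcal S,\mathcal A)=c(\mathcal S\to\mathcal T_h)+\nu_h(\mathcal A)$. Subtracting the two identities proves the lemma. ∎

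*Part 2.* Take $h=c$, and let $\mathcal U\supseteq\mathcal T_h\cup\{\gamma\}$ be admissible. Every link of $\partial'\mathcal T_h$ leaves an access relay outside $\mathcal T_h$, so it belongs to $\partial'\mathcal U$. The other links of $\partial'\mathcal U$ separate $\mathcal S$ from $\gamma$ in $G-\mathcal T_h$. Since $\nu_c(\mathcal T_h)\le c(\partial'\mathcal T_h)$, Lemma 3 gives $\Delta_c\ge\overline C$.

*Part 3.* Let $(R,h)$ attain (6). Apply (5) to an admissible set $\mathcal U\supseteq\{v,\gamma\}$. The links from users to $v$ appear on both sides, and cancelling them gives
$$h(\partial'\mathcal U)\ge R+h(\partial'\{v\})\ge R+\nu_h(\{v\}).$$
Now raise $h$ to $c$ on the links leaving users. This preserves (4) and does not change $\nu_h$. Lemma 3 then gives $\Delta_h\ge R$ for every coalition.

*Part 4.* Take $h=c$, and let $\mathcal U$ attain $\nu_c(\mathcal T_h\cup\{\gamma\})$. Let $u_t$ and $\tau_t$ be the fractions of layer $t$ that lie in $\mathcal U$ and in $\mathcal T_h$. Thus $u_1=\tau_1$, $u_{d+1}=1$ and $\tau_{d+1}=0$.

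Let $b_tf_t$ be the capacity of the links of $\partial'\mathcal U$ that leave layer $t$. Homogeneity gives $b_t\ge u_{t+1}-u_t$, so
$$\sum_{t=1}^d(b_t-\tau_{t+1})\ge1-\sum_{t=1}^d\tau_t\ge1-\frac{T_h}{K_d}.\tag{13}$$
For $j\in[d]$, the union of $\mathcal T_h$ with the part of $\mathcal U$ in layers $1,\dots,j$ is admissible. Its cut has capacity at most $\sum_{t<j}b_tf_t+\sum_{t\ge j}\tau_{t+1}f_t$. By Lemma 3,
$$\Delta_c(\mathcal T_h,\mathcal S)\ge\sum_{t=j}^d f_t(b_t-\tau_{t+1}).$$
Multiply this by $1/f_j-1/f_{j-1}\ge0$, where $1/f_0=0$, and sum over $j$. The result is $\Delta_c/f_d\ge\sum_t(b_t-\tau_{t+1})$, and (13) completes the proof. ∎

## VI. Undecidability under collusion

Given a matroid, we first build a *core* network that can carry two data streams exactly when the matroid is almost entropic. We then attach relays so that security forces the core to keep the two streams apart.

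The encoding of a matroid by side information follows the index coding constructions of [22], [23]. The use of one stream to test decoding demands on the other is adapted from the two-unicast reduction of [24]. Covering by translates is a standard step in index coding [25].

### A. The core

Let $\rho$ be the rank function of a matroid of rank $r$ on $[k_0]$, where $k_0\ge2$. Put
$$\mathcal I=\{(x,I):\ x\in[k_0],\ I\subseteq[k_0],\ \rho(I\cup\{x\})=\rho(I)\},\qquad k=|\mathcal I|.$$
Then $k\ge2k_0>r$. For $I\subseteq[k_0]$, let $\bar I=\{(x,\{x\}):x\in I\}\subseteq\mathcal I$. For each $x$, arrange the pairs with first entry $x$ in a cycle. For $a=(x,I)\in\mathcal I$, put $J_a=\bar I$ and $J'_a=\{a^+\}$, where $a^+$ follows $a$ in its cycle.

The core has the following named links, where $a$ ranges over $\mathcal I$. We use the same name for a link and its message.

| Link | Capacity | Computed from |
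|---|---|---|
| $P$ | $2k$ | (entry link) |
| $Q$ | $k$ | (entry link) |
| $M_a$ | $1$ | $Q$ |
| $B$ | $k-r$ | $Q$ |
| $Y_a$ | $1$ | $M_a,\ P$ |
| $Y'_a$ | $1$ | $Y_a,\ P$ |
| $V_a$ | $1$ | $Y_a,\ B,\ M_{J_a}$ |
| $V'_a$ | $1$ | $Y'_a,\ B,\ M_{J'_a}$ |
| $\hat P$ (exit link) | $2k$ | $V_{\mathcal I},\ V'_{\mathcal I}$ |
| $\hat Q$ (exit link) | $k$ | $Y'_{\mathcal I},\ P$ |

Each named link has its own tail and head. When $X$ is computed from $X'$, a further link with the capacity of $X'$ joins the head of $X'$ to the tail of $X$. The tails of $P,Q$ and the heads of $\hat P,\hat Q$ lie outside the core and are specified later. All other nodes are relays. A path from an entry link to an exit link has at most 11 links, including both.

**Lemma 4.** *Suppose that $\rho$ is almost entropic, and let $\epsilon>0$. For arbitrarily large $\ell$, there is a code with $\lceil(1+\epsilon)\ell\rceil$ uses of the core that gives $\hat P=P$ and $\hat Q=Q$ for all $P\in\mathbb F^{2k}$ and $Q\in\mathbb F^k$, where $\mathbb F=\mathbb F_{q^\ell}$.*

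*Proof:* Let $\delta>0$. Choose random variables $\xi_1,\dots,\xi_{k_0}$ with $|H(\xi_I)-\rho(I)|<\delta$ for all $I$, and take $n$ independent copies of them. Call an outcome $(u_1,\dots,u_{k_0})$ *typical* if every $u_I$ has probability between $q^{-n(\rho(I)+\delta)}$ and $q^{-n(\rho(I)-\delta)}$. For large $n$, the typical outcomes have total probability at least $1/2$. Three facts follow.

- There are at least $\frac12q^{n(r-\delta)}$ typical outcomes.
- In typical outcomes, each $u_x$ takes at most $q^{n(1+\delta)}$ values.
- For $(x,I)\in\mathcal I$, each value of $u_I$ occurs in typical outcomes with at most $q^{2\delta n}$ values of $u_x$.

Put $\ell=\lceil n(1+\delta)\rceil$, and identify the values of each $u_x$ with distinct elements of $\mathbb F$. Map each typical outcome to the vector in $\mathbb F^{\mathcal I}$ whose coordinate $(x,I)$ is $u_x$. Let $\mathcal C$ be the image. By a union bound over random translates, $\mathbb F^{\mathcal I}$ is covered by some $\lceil(1+k\ell\ln q)\,q^{k\ell}/|\mathcal C|\rceil$ translates of $\mathcal C$.

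Write $Q=(M_a)_{a\in\mathcal I}$. The message $B$ names one of these translates that contains $Q$, which fixes a typical outcome $u$. For each $(x,I)\in\mathcal I$, it also gives the position of $u_x$ in the list of values compatible with $u_I$. Then $M_a$ can be recovered from $(B,M_{J_a})$, and also from $(B,M_{J'_a})$. The length of $B$ is at most
$$k\ell-n(r-\delta)+2k\delta n+O(\log n).$$
For small $\delta$ and large $n$, this is at most $(k-r)(1+\epsilon)\ell$.

Finally, write $P=(P_a,P'_a)_{a\in\mathcal I}$ and send
$$Y_a=M_a+P_a,\qquad Y'_a=Y_a-P_a+P'_a,\qquad V_a=Y_a-M_a,\qquad V'_a=Y'_a-M_a.$$
Then $(V_a,V'_a)=(P_a,P'_a)$ and $M_a=Y'_a-P'_a$, so both streams are recovered. ∎

**Lemma 5.** *Suppose that a sequence of codes on the core, with $\ell$ uses and arbitrary joint distributions of $(P,Q)$, satisfies*
$$\liminf\frac{H(\hat P)}{\ell}\ge2k,\qquad\liminf\frac{H(\hat Q\mid P,\hat P)}{\ell}\ge k.\tag{14}$$
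*Then $\rho$ is almost entropic.*

*Proof:* Pass to a subsequence along which all joint entropies of the named messages, divided by $\ell$, converge. The limit $g$ satisfies the Shannon inequalities, the capacity bounds and the dependencies in the table. Below, "determined" and "independent" refer to $g$.

Since $(P,Q)$ determines every named message, (14) gives
$$k\le g(\hat Q\mid P,\hat P)\le g(Q\mid P,\hat P)\le g(Q\mid P)\le g(Q)\le k.$$
Hence $P$ and $Q$ are independent, and $g(\hat P\mid P)=g(Q\mid P)-g(Q\mid P,\hat P)=0$.

The $2k$ unit messages $V_a,V'_a$ determine $\hat P$, and $g(\hat P)\ge2k$. So each of them has $g$-value 1 and is determined by $\hat P$, hence by $P$.

Next,
$$k\le g(\hat Q\mid P)\le g(Y'_{\mathcal I}\mid P)\le g(M_{\mathcal I}).\tag{15}$$
In particular, $g(Y'_a\mid P)=1$ for every $a$. Given $P$, the unit message $M_a$ determines $Y_a$, which determines $Y'_a$. It follows that $M_a$ is determined by $(Y_a,P)$, and also by $(Y'_a,P)$.

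Let $\Theta=(B,M_{J_a})$. It is determined by $Q$, while $V_a$ is determined by $P$, so $g(V_a\mid\Theta)=1$. Since $(Y_a,\Theta)$ determines $V_a$,
$$g(Y_a\mid V_a,\Theta)=g(Y_a\mid\Theta)-g(V_a\mid\Theta)\le0.$$
Thus $(P,\Theta)$ determines $V_a$, then $Y_a$, then $M_a$. The pair $(M_a,\Theta)$ is independent of $P$, so $\Theta$ alone determines $M_a$. The same argument applies to the primed messages, and we obtain
$$g(M_a\mid B,M_{J_a})=0,\qquad g(M_a\mid B,M_{J'_a})=0.\tag{16}$$

Define $\rho'(I)=g(M_{\bar I}\mid B)$. A conditional entropy function is a convex combination of entropy functions, so $\rho'$ is almost entropic. Applying the second identity of (16) around each cycle, and then using (15), gives
$$\rho'([k_0])=g(M_{\mathcal I}\mid B)\ge k-(k-r)=r.$$
For any $I$, choose a basis $I_0$ of $I$ and extend it to a basis $I_1$ of the matroid. The first identity of (16) gives
$$\rho'(I)=\rho'(I_0)\le|I_0|,\qquad r\le\rho'([k_0])=\rho'(I_1)\le\rho'(I_0)+r-|I_0|.$$
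Therefore $\rho'(I)=|I_0|=\rho(I)$. ∎

We now construct, for each pair in Theorem 4, a network and an integer $R$ such that
$$C(T_h,T_u)\ge R\iff\rho\text{ is almost entropic}.\tag{17}$$

### B. One relay colluding with users

Let $T_h=1$, $T_u\ge1$, $N=T_u+1$ and $R=3k$. User 1 is the tail of $P$, and user 2 is the tail of $Q$. Two new relays $\beta_1$ and $\beta_2$ are the heads of $\hat P$ and $\hat Q$, respectively. Add the following links.

| Link | Capacity |
|---|---|
| $1\to\beta_2$ and $2\to\gamma$ | $2k$ |
| $2\to\beta_1$ and $1\to\gamma$ | $k$ |
| $\beta_1\to\gamma$, $\beta_2\to\gamma$, and $i\to\gamma$ for $i\ge3$ | $3k$ |

*Achievability.* Suppose that $\rho$ is almost entropic. Use Lemma 4, with inputs in $\mathbb F^{3k}$.

User 1 sends $k$ input symbols directly to the server. It adds a private uniform key $Z_1$ to the other $2k$ symbols, sends the result as $P$, and sends $Z_1$ to $\beta_2$. User 2 sends $2k$ symbols directly. It masks the other $k$ symbols with a private uniform key $Z_2$, sends the result as $Q$, and sends $Z_2$ to $\beta_1$. The remaining users send their inputs directly, and $\beta_1,\beta_2$ forward what they receive.

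The server recovers the sum. Each relay sees a function of $(P,Q)$, of $(P,Z_2)$ or of $(Z_1,Q)$. Each of these pairs contains only one of the two additive shares of each user, so (2) holds. The rate tends to $3k$ as $\epsilon\to0$ and $\ell\to\infty$.

*Converse.* Let $\beta_1$ collude with all users except user 2. The view determines $P$ and $\hat P$. Together with $\hat Q$ and the message on $2\to\gamma$, it determines everything the server receives. By Lemma 1,
$$L\le H(\hat Q\mid P,\hat P)+2k\ell.$$
Now let $\beta_2$ collude with all users except user 1. This view, $\hat P$ and the message on $1\to\gamma$ determine everything the server receives, so
$$L\le H(\hat P)+k\ell.$$
If $C(1,T_u)\ge3k$, these two bounds give (14). Lemma 5 then completes the proof of (17).

### C. Two or more colluding relays

Let $T_h\ge2$, let $N>T_u$ be arbitrary, and put $R=5k$. Add relays $\alpha,\alpha'$, relays $\sigma_j,\beta_j$ for $j=0,1,2$, and $T_h-2$ *spare* relays. The tails of $P$ and $Q$ are $\alpha$ and $\alpha'$. The heads of $\hat P$ and $\hat Q$ are $\beta_0$ and $\gamma$. Add the following links.

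| Link | Capacity |
|---|---|
| $\alpha\to\beta_1$, $\alpha\to\beta_2$, and each $\sigma_j\to\beta_j$ | $2k$ |
| each $\beta_j\to\gamma$ | $4k$ |
| each spare relay $\to\gamma$ | $5k$ |

Link every user to $\alpha,\alpha',\sigma_0,\sigma_1,\sigma_2$ and to each spare relay, with capacity equal to the total outgoing capacity of that relay. The network is $T_u$-supplied.

*Achievability.* Suppose that $\rho$ is almost entropic. Put $\Lambda=13k+5k(T_h-2)$, and split $\Lambda$ coordinates into blocks with the following routes to the server:

- for each $j$, a block of size $2k$ through $\alpha$ and $\beta_j$, which crosses the core when $j=0$;
- for each $j$, a block of size $2k$ through $\sigma_j$ and $\beta_j$;
- a block of size $k$ through $\alpha'$ and the core;
- a block of size $5k$ through each spare relay.

We use coset coding [26] over the field $\mathbb F$ of Lemma 4. For large $\ell$, there is a $5k\times\Lambda$ matrix $\mathbf H$ in which any $5k$ columns are independent. User $i$ independently draws $x_i$ uniformly subject to $\mathbf Hx_i=W_i$. It sends each block of $x_i$ to the first relay of the corresponding route. That relay adds the users' blocks, and the sum follows the route, crossing the core by Lemma 4 where needed. The server computes $\mathbf H\sum_ix_i=W_\Sigma$.

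Say that a relay *meets* the blocks whose routes contain it, with every core relay meeting both core blocks. The view of a relay depends only on the coordinates that it meets. Relay $\alpha$ meets $6k$ coordinates. Any other non-spare relay meets at most $4k$, of which at most $2k$ are not met by $\alpha$. So any two non-spare relays meet at most $8k$ of the $13k$ non-spare coordinates.

A coalition either omits a spare relay or contains at most two non-spare relays. In both cases it misses at least $5k$ coordinates. By the choice of $\mathbf H$, the coordinates of $x_i$ that it meets are independent of $W_i$. The users act independently, so (2) holds for every $\mathcal T_u$. The rate tends to $5k$.

*Converse.* Let $\alpha$, $\beta_0$ and the spare relays collude. The view determines $P$ and $\hat P$. Together with $\hat Q$ and the messages leaving $\sigma_1$ and $\sigma_2$, it determines everything the server receives. By Lemma 1,
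$$L\le H(\hat Q\mid P,\hat P)+4k\ell.$$
Now let $\beta_1$, $\beta_2$ and the spare relays collude. This view, $\hat P$, $\hat Q$ and the message leaving $\sigma_0$ determine everything the server receives, so
$$L\le H(\hat P)+3k\ell.$$
If $C(T_h,T_u)\ge5k$, we again obtain (14), and (17) follows from Lemma 5.

### D. Proofs of Theorem 4 and Corollary 1

Both networks are computable from $\rho$ and have integer capacities. Their paths have at most 13 links. By (17), an algorithm as in Theorem 4 would decide whether a matroid is almost entropic, contradicting Theorem 2. This proves Theorem 4. ∎

For Corollary 1, the case $(1,0)$ is Theorem 3. For any other pair, let $\rho$ be the direct sum of the Fano and non-Fano matroids. Each summand is linear over some finite field, so $\rho$ lies in the almost entropic cone. Hence $C(T_h,T_u)\ge R$ in (17).

Suppose that linear schemes approached the capacity. The proof of Lemma 5 would then express $\rho$ as a limit of scaled dimension functions of subspace arrangements over $\mathbb F_q$. By [23], the Fano rank function violates a homogeneous linear inequality that holds for all such arrangements in odd characteristic. The non-Fano rank function violates one that holds in characteristic 2. Either way we have a contradiction. ∎

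## VII. Conclusion

We studied node-secure aggregation on acyclic networks in which only the users have keys or randomness. Against one curious relay and no colluding user, a linear program gives the capacity and the tradeoff between link loads and source key. Against any larger coalition that includes a relay, comparing the capacity with an integer is undecidable. The source of the difference is Lemma 2: one set of additive link weights describes the views of all single nodes, whereas the joint view of two parties depends on how their data overlap.

Three questions remain. First, Theorem 3 determines the source key rate but not the individual key rates. Second, Theorem 4 concerns exact comparison, so it leaves room for approximation algorithms. Third, our undecidable networks have depth up to 13, and we do not know the smallest depth at which undecidability begins.
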